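# Classification with Label Distributions: How Many Top Labels Are They Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Label Distribution Learning (LDL) is often used for classification, where only the label with the highest description degree is predicted. We ask what the degrees add to this top label when the Bayes classifier belongs to a known class but the label distribution is only known to be smooth. For $\beta$-smooth label distributions on $[0,1]^p$ with nondegenerate ties, we show that $n$ label distributions can replace
$$N=n^{1+(\beta-1)/p}$$
noise-free top labels, for every class of classifiers and with no logarithmic loss. Matching lower bounds hold for linear classifiers, for smooth boundaries and for the hardest VC classes. In particular, the minimax 0/1 loss for a linear Bayes classifier has order $1/N$. This is polynomially smaller than both the optimal rate $1/n$ for top labels and the optimal rate $n^{-\beta/p}$ for recovering the label distribution. We also prove a data-dependent bound for the re-weighted absolute loss whose complexity term is $1/N$ up to logarithms.

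## 1 Introduction

LDL [Geng, 2016] describes an instance by a degree for each label. In many applications the learned model is finally asked for a single label. Wang and Geng [2019a] pointed out the resulting mismatch between training and testing and proposed LDL4C. Their objective has two parts. One fits the label distribution by the absolute loss, with more weight on examples of high entropy. The other is a large margin loss on the top label.

Can these two sources of information do more together than either does alone? If the maximum entropy model is exactly correct, the question is degenerate, because finitely many examples determine its parameters. Suppose instead that the model describes the decision boundary correctly but not the degrees. For example, the degrees may be a softmax of linear scores with an unknown temperature that varies with the instance. Then $n$ top labels locate the boundary to within $1/n$, and interpolating the degrees locates it to within $n^{-\beta/p}$. One might expect the better of the two rates to be optimal.

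It is not. For twice differentiable degrees in the plane, both rates are $1/n$, while the optimal rate is $n^{-3/2}$.

The reason is a Newton step. Interpolation gives the gradient of the label distribution with error $\varepsilon\approx n^{-(\beta-1)/p}$. An example at distance $r$ from the boundary therefore certifies the top label of a new instance at distance about $\varepsilon r$ from it. Moving examples in this way makes the sample $1/\varepsilon$ times denser near the boundary. Away from the boundary, interpolation already gives the right label.

Our contributions are as follows.

1) We turn any learner for $N$ top labels into a learner for $n$ label distributions, losing only a constant factor in risk (Theorem 1).
2) We bound the 0/1 loss by an empirical re-weighted absolute loss plus a complexity term of order $(\log n/n)^{1+(\beta-1)/p}$ (Theorem 2).
3) We prove that the exponent of $N$ cannot be improved, and obtain sharp minimax rates (Theorems 3 and 4).

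Section 2 reviews related work and Section 3 describes the method. Section 4 contains the general bounds, Section 5 applies them to specific classes, and Section 6 concludes.

## 2 Related Work

Wang and Geng [2019b; 2019a] bound the error probability and the 0/1 loss of LDL models, with complexity terms of order $n^{-1/2}$. Later methods refine the combination of top labels and degrees [Wang and Geng, 2021a; 2021b]. Combining the two and emphasizing ambiguous examples are their ideas. Under additional regularity assumptions, we determine how much the combination can achieve.

Soft labels are also studied in knowledge distillation. Lopez-Paz *et al.* [2016] explain their benefit as an improvement of the rate from $n^{-1/2}$ towards $1/n$. Menon *et al.* [2021] study variance reduction, and Xie *et al.* [2026] study statistical efficiency and the speed of optimization. Phuong and Lampert [2019] obtain fast rates and exact recovery when a linear student can represent the teacher's probabilities; see also [Ji and Zhu, 2020; Ghosh *et al.*, 2026]. Our class only has to represent the decision boundary.

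The closest statistical results treat the two sources separately. Optimal rates from noise-free labels are known for VC classes [Haussler *et al.*, 1994] and smooth boundaries [Korostelev and Tsybakov, 1993]. Optimal rates for recovering a smooth function from exact values at random points are also known [Bauer *et al.*, 2017; Krieg *et al.*, 2022], and our local fitting step is standard in that literature. Bachoc *et al.* [2021] approximate level sets with adaptive queries, and Heo *et al.* [2019] use access to a teacher to move examples towards its boundary. Our learner makes no queries. We are not aware of an earlier result giving the effective sample size $N$.

## 3 The Proposed Method

### 3.1 Preliminary

Let $\mathcal X=[0,1]^p$ with $p\ge2$, and let $\mathcal Y=\{y_1,\dots,y_m\}$ with $m\ge2$. The label distribution at $x$ is the probability vector $d_x=(d_x^y)_{y\in\mathcal Y}$. The Bayes classifier $h^*$ selects a label in $\arg\max_y d_x^y$, called the *top label*.

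The training set consists of $n$ i.i.d. pairs $(X_i,D_i)$, where $X_i\sim P$ and $\|D_i-d_{X_i}\|_\infty\le\sigma$. The case $\sigma=0$ is the setting of [Wang and Geng, 2019a]. We use their two criteria, the 0/1 loss and the excess error probability:
$$\operatorname{err}(\hat h)=P(\hat h\ne h^*),\qquad \operatorname{exc}(\hat h)=\int\big(d_x^{h^*(x)}-d_x^{\hat h(x)}\big)\,dP(x).$$

For $v\in\mathbb R^m$, let $\operatorname{gap}(v)$ be its largest entry minus its second largest. This function is 2-Lipschitz for $\|\cdot\|_\infty$. Put $g(x)=\operatorname{gap}(d_x)$.

Fix $\beta>1$ and put $\ell=\lceil\beta\rceil-1$. The Hölder norm $\|f\|_\beta$ is the maximum of the sup norms of the partial derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder seminorms of those of order $\ell$. We write $|\cdot|$ for the Euclidean norm and $B(z,r)$ for a Euclidean ball. Throughout we assume:

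- **(A1)** $P$ has a density with values in $[1/\Lambda,\Lambda]$.
- **(A2)** $\|d^y\|_\beta\le L$ for every $y$.
- **(A3)** $\operatorname{vol}\{x\in\mathcal X\cap B(z,r):g(x)\le s\}\le Msr^{p-1}$ for all $z\in\mathcal X$ and $r,s>0$.

Assumption (A3) holds for some $M$ if $\nabla(d^y-d^{y'})\neq0$ wherever $y$ and $y'$ tie for the top. To see this, cover each tie set by finitely many cubes on which one partial derivative stays away from zero, and integrate in that direction.

Positive constants $c,C$ may change from line to line. They depend only on $p,\beta,\Lambda,L,M$. These parameters and $\sigma$ are known to the learner. We assume the usual measurability conditions on classes.

Finally, we define the risk of learning a class $\mathcal C$ of classifiers from $N$ top labels. A *base learner* $\mathcal A$ receives a Poisson sample on $\mathcal X$ with unknown intensity function $0\le\mu\le N$, labeled by an unknown $\varphi\in\mathcal C$. Its risk is
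$$T_N(\mathcal A)=\sup_{\varphi\in\mathcal C,\ 0\le\mu\le N}\ \frac1N\,\mathbb E\int_{\{\mathcal A\ne\varphi\}}\mu(x)\,dx. \tag{1}$$

Suppose that $\mathcal A$ has expected error at most $V/(k+1)$ from $k$ i.i.d. examples under every density. Then
$$T_N(\mathcal A)\le V/N, \tag{2}$$
because $\mathbb E[1/(k+1)]\le1/\lambda$ when $k$ is Poisson with mean $\lambda=\int\mu$.

### 3.2 Local Fitting with Absolute Loss

Partition $\mathcal X$ into cubes of side $\delta$, called *cells*. Divide each cell into $K^p$ equal subcubes.

**Lemma 1.** *There is an integer $K=K(p,\beta)$ with the following property. Let $x_1,\dots,x_{K^p}$ be one point from each subcube of a cell $Q$. If the derivatives of $f$ of order $\ell$ have $(\beta-\ell)$-Hölder seminorm at most $2L$, then*
$$\sup_Q|f|+\delta\sup_Q|\nabla f|\le C\Big(\delta^\beta+\sum_j|f(x_j)|\Big).$$

*Proof.* The Taylor polynomial $\tau$ of degree $\ell$ at the center of $Q$ satisfies
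$$\sup_Q|f-\tau|+\delta\sup_Q|\nabla(f-\tau)|\le C\delta^\beta.$$
By scaling and equivalence of norms on polynomials, $\delta\sup_Q|\nabla\tau|\le A\sup_Q|\tau|$ for some $A=A(p,\ell)$. For $K\ge2A\sqrt p$ this gives $\sup_Q|\tau|\le\max_j|\tau(x_j)|+\frac12\sup_Q|\tau|$. The three inequalities prove the claim. □

Call a cell *full* for a sample if each of its subcubes contains an instance. In a full cell, pick one example $(x_j,D_j)$ per subcube. The *pilot* $\bar h$ minimizes $\sum_j\|\bar h_{x_j}-D_j\|_1$ over $m$-tuples of polynomials of degree at most $\ell$.

This minimization separates over labels. If $\sigma\le\delta^\beta$, comparison with the Taylor polynomial of $d^y$ gives $\sum_j|\bar h^y_{x_j}-d^y_{x_j}|\le C\delta^\beta$. Lemma 1 then yields, for every $y$,
$$\sup_Q|\bar h^y-d^y|\le\varepsilon\delta,\qquad \sup_Q|\nabla(\bar h^y-d^y)|\le\varepsilon,\qquad\text{where }\varepsilon=C_0\delta^{\beta-1}. \tag{3}$$
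We take $C_0$ to be at least 1 and at least twice the constant in Lemma 1.

### 3.3 Virtual Examples

Let $c_p$ be the volume of $\{x\in[0,\infty)^p:\frac12\le|x|\le1\}$. Set
$$a_1=\frac{c_p}{6M},\qquad a_2=20a_1+2L\sqrt p.$$
Fix a cell $Q$ and a function $\bar h$ satisfying (3). Let $(x,D)$ be a fresh example with $x\in Q$. For $z\in Q\setminus\{x\}$ put
$$r=|z-x|,\qquad \tilde D_z=D+\bar h_z-\bar h_x.$$
By (3), $\|\tilde D_z-d_z\|_\infty\le\sigma+\varepsilon r$. We *accept* $z$ if
$$\sigma\le\varepsilon r,\qquad 5\varepsilon r\le\operatorname{gap}(\tilde D_z)\le22\varepsilon r,\qquad a_1r\le\operatorname{gap}(D)\le a_2r. \tag{4}$$

Let $\kappa(z\mid x,D)=c_0/(\varepsilon r^p)$ for accepted $z$, and let it be zero otherwise. Draw $Z$ from this sub-probability density, producing nothing with the remaining probability. The *virtual example* is $Z$ together with the label $\arg\max_y\tilde D_Z^y$.

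**Lemma 2.** *Let $\varepsilon\le a_1$, and let $c_0$ be a sufficiently small constant.*

*(a) The density $\kappa(\cdot\mid x,D)$ has total mass at most one, and the virtual label equals $h^*(Z)$.*

*(b) The density $q(z)=\mathbb E[\mathbf 1_{\{X\in Q\}}\kappa(z\mid X,D)]$ satisfies $q\le1/\varepsilon$ on $Q$.*

*(c) If $z\in Q$ and $18\sigma<g(z)\le4\varepsilon\delta$, then $q(z)\ge c/\varepsilon$.*

*Proof.* If $\sigma\le\varepsilon r$, then $\|\tilde D_z-d_z\|_\infty\le2\varepsilon r$, and hence
$$|\operatorname{gap}(\tilde D_z)-g(z)|\le4\varepsilon r. \tag{5}$$
For accepted $z$, the vectors $\tilde D_z$ and $d_z$ therefore have the same top label, and
$$\varepsilon r\le g(z)\le26\varepsilon r. \tag{6}$$

Let $s=\operatorname{gap}(D)$. Nothing is accepted if $s=0$. Otherwise, accepted points lie in $B(x,s/a_1)\cap\{g\le26\varepsilon s/a_1\}$ and have $r\ge s/a_2$. By (A3), their total mass is at most $26Mc_0(a_2/a_1)^p$. This proves (a).

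For fixed $z$, (6) confines $x$ to an annulus around $z$ whose radii have ratio 26. The integral of $r^{-p}$ over such an annulus depends only on $p$. This proves (b).

For (c), put $R=g(z)/(9\varepsilon)<\delta/2$. One orthant of $B(z,R)$ lies in $Q$, so the set $\{x\in Q:R/2\le r\le R\}$ has volume at least $c_pR^p$. Remove from it the points with $g(x)\le3a_1R$. By (A3), volume at least $c_pR^p/2$ remains.

For a remaining $x$ we have $9\varepsilon r\le g(z)\le18\varepsilon r$. Thus $\sigma\le\varepsilon r$, and (5) gives the second condition in (4). The third holds for every possible $D$, because
$$a_1r\le3a_1R-2\sigma\le\operatorname{gap}(D)\le g(z)+2L\sqrt p\,r+2\sigma\le a_2r.$$
So $z$ is accepted for all remaining $x$, and $q(z)\ge c_0c_p/(2\Lambda\varepsilon)$. □

### 3.4 Classification via Virtual Examples

At scale $n^{-1/p}$ some cells are not full. Enlarging all cells would cost a logarithm, so we use several independent scales.

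Let $\delta_*=\min\{1,(a_1/C_0)^{1/(\beta-1)}\}$. Let $k_*$ be the largest $k\ge1$ with $4^kn^{-1/p}\le\delta_*/2$, or zero if there is none. For $1\le k\le k_*$ define
$$\delta_k=\frac1{\lfloor4^{-k}n^{1/p}\rfloor},\qquad \varepsilon_k=C_0\delta_k^{\beta-1},\qquad \nu_k=2^{-k-2}n.$$
Then $4^kn^{-1/p}\le\delta_k\le2\cdot4^kn^{-1/p}$ and $\varepsilon_k\le a_1$.

Level $k$ uses two fresh batches of training examples, whose sizes are independent Poisson variables of mean $\nu_k$. It proceeds as follows.

1. Fit the pilot on the cells of side $\delta_k$ that are full for the first batch. Let $G_k$ be their union.
2. Generate virtual examples from the examples of the second batch that lie in $G_k$. Train the base learner $\mathcal A$ on them.
3. At $z\in G_k$, keep the label $y$ predicted by $\mathcal A$ if $\bar h_z^y\ge\max_{y'}\bar h_z^{y'}-2\varepsilon_k\delta_k$. Otherwise predict a top label of $\bar h_z$.

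The final classifier $\hat h$ uses at $z$ the first level with $z\in G_k$. If there is no such level, or if the batch sizes add up to more than $n$, it uses a fixed default $\varphi_0\in\mathcal C$.

## 4 Theoretical Results

From now on, $N=n^{1+(\beta-1)/p}$.

### 4.1 Generalization and Discrimination

**Theorem 1.** *Let $\mathcal C$ be any class containing $h^*$, and let $\sigma\le n^{-\beta/p}$. For any base learner $\mathcal A$, put*
$$\rho_n=\min\{T_N(\mathcal A)+\sigma,\ n^{-\beta/p}\}.$$
*The classifier of Section 3.4 satisfies*
$$\mathbb E\operatorname{err}(\hat h)\le C\rho_n,\qquad \mathbb E\operatorname{exc}(\hat h)\le Cn^{-\beta/p}\rho_n.$$

*Proof.* Write $T=T_N(\mathcal A)$. We first analyze the levels with an unlimited supply of examples, which makes them independent. The actual procedure agrees with this one unless the batch sizes add up to more than $n$.

*One level.* Let $E_k\subseteq G_k$ be the set where level $k$ errs. By (3), the Bayes label passes the test in step 3. Also, the degree of every label that passes is within $4\varepsilon_k\delta_k$ of the highest degree. Hence
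$$E_k\subseteq\{g\le4\varepsilon_k\delta_k\}\cap\{\mathcal A\ne h^*\},$$
and an error at this level costs at most $4\varepsilon_k\delta_k\le C4^{k\beta}n^{-\beta/p}$ in error probability.

Condition on the first batch. The virtual examples form a correctly labeled Poisson sample of intensity $\mu=\nu_kq$, with $q=0$ outside $G_k$. Lemma 2 gives $\mu\le n/\varepsilon_k\le N$. It also gives $\mu\ge c\nu_k/\varepsilon_k$ on $G_k\cap\{18\sigma<g\le4\varepsilon_k\delta_k\}$. By (1) and (A3),
$$\mathbb E\,P(E_k)\le C\sigma+C\frac{\varepsilon_k}{\nu_k}NT\le C4^{k\beta}(T+\sigma).$$
Assumption (A3) also gives $P(E_k)\le C\varepsilon_k\delta_k$. Therefore $\mathbb E\,P(E_k)\le C4^{k\beta}\rho_n$.

*All levels.* For each $z$,
$$\Pr(z\notin G_k)\le K^p\exp\big(-\nu_k(\delta_k/K)^p/\Lambda\big)\le C\exp(-c2^{pk}). \tag{7}$$
The last bound also holds for $G_0=\emptyset$. Level $k$ is used at $z$ only if $z\notin G_{k-1}$, and this event is independent of $E_k$. The levels thus contribute at most
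$$C\sum_{k\ge1}\exp(-c2^{p(k-1)})\,4^{k\beta}\rho_n\le C\rho_n$$
to the 0/1 loss. Inserting the cost $C4^{k\beta}n^{-\beta/p}$ into the sum bounds their contribution to the excess error probability by $Cn^{-\beta/p}\rho_n$.

*The default.* We have $2^{pk_*}\ge c\sqrt n$, and the total batch size is Poisson with mean at most $n/2$. By (7) and a Poisson tail bound, the default is used at any given $z$ with probability at most $Ce^{-c\sqrt n}$.

Let $v=\operatorname{vol}\{\varphi_0\ne h^*\}$, and take $\mu=\mathbf 1_{\{\varphi_0\ne h^*\}}$ in (1). With probability at least $1/e$ the sample is empty. On that event, the $\mu$-weighted errors of $\mathcal A$ against $\varphi_0$ and $h^*$ add up to at least $v$. Hence $v\le2eNT$. The default therefore contributes at most
$$Ce^{-c\sqrt n}\min\{1,NT\}\le Cn^{-\beta/p}\rho_n$$
to either criterion. □

The gain does not depend on infinite precision. Rounding the degrees to $O(\log n)$ bits gives $\sigma\le1/N$, which leaves all rates in Section 5 unchanged.

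### 4.2 Re-weighting

The same gain appears in a bound for the re-weighted absolute loss. Here the virtual examples are needed only in the proof. For an LDL function $h$, let $\hat h(x)$ be a selected top label of $h_x$.

**Theorem 2.** *Let $\sigma=0$ and $n\ge2$. Let $\mathcal H$ be a family of LDL functions with $\|h^y\|_\beta\le L$ for all $y$. Suppose the sets $\{\hat h\ne h^*\}$, $h\in\mathcal H$, have VC dimension at most $V$, where $V\ge1$. With probability at least $1-n^{-\beta}$, every $h\in\mathcal H$ satisfies*
$$\operatorname{err}(\hat h)\le\frac Cn\sum_{i=1}^n\frac{\|h_{X_i}-d_{X_i}\|_1}{g(X_i)}+CV\Big(\frac{\log n}n\Big)^{1+(\beta-1)/p}. \tag{8}$$

*Proof.* We may assume that $n$ exceeds a constant. Take $\delta=1/\lfloor(n/(A\log n))^{1/p}\rfloor$ for a large constant $A$, and put $\varepsilon=C_0\delta^{\beta-1}\le a_1$. By Chernoff's inequality and a union bound, with probability at least $1-n^{-\beta}/2$ every subcube contains between $cn\delta^p$ and $Cn\delta^p$ instances.

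Generate a virtual instance $Z_i$ from each $X_i$, using $\bar h=d$ in every cell. The $Z_i$ are i.i.d., may be absent, and do not depend on $h$. The relative deviation inequality for VC classes [Boucheron *et al.*, 2005, Theorem 5.1] implies that, with probability at least $1-n^{-\beta}/2$, all sets $E=\{\hat h\ne h^*\}$ satisfy
$$\int_Eq\le\frac2n\#\{i:Z_i\in E\}+\frac{CV\log n}n. \tag{9}$$

Work on both events and fix $h$. Put
$$e_i=\|h_{X_i}-d_{X_i}\|_1,\qquad W_Q=\frac1n\sum_{X_i\in Q}\frac{e_i}{g(X_i)}.$$
We claim that every cell $Q$ meeting $E$ satisfies
$$P(E\cap Q)\le CW_Q+C\varepsilon\int_{E\cap Q}q,\qquad \#\{i:Z_i\in E\cap Q\}\le\frac{CnW_Q}\varepsilon. \tag{10}$$
Take the smallest $e_i$ in each subcube of $Q$, and let $s$ be the sum of these $K^p$ numbers. Then $\frac1n\sum_{X_i\in Q}e_i\ge c\delta^ps$.

Suppose first that $s\le\delta^\beta$. By Lemma 1, (3) holds with $h$ in place of $\bar h$. Thus $g\le2\varepsilon\delta$ on $E\cap Q$. Since $\{g=0\}$ is a null set, Lemma 2(c) gives the first part of (10). If $Z_i\in E\cap Q$ and $r=|Z_i-X_i|$, then
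$$5\varepsilon r\le g(Z_i)\le2\|h_{Z_i}-d_{Z_i}\|_\infty\le2(e_i+\varepsilon r).$$
Hence $e_i\ge\varepsilon r\ge\varepsilon g(X_i)/a_2$, which gives the second part.

Suppose next that $s>\delta^\beta$. Lemma 1 gives $g\le Cs$ on $E\cap Q$, and so $g\le C(s+\delta)$ on $Q$. Therefore
$$W_Q\ge c\delta^p\min\{1,s/\delta\}\ge c\delta^p\varepsilon.$$
By (A3), $P(E\cap Q)\le C\delta^p\min\{1,s/\delta\}$. Moreover, $Q$ contains at most $Cn\delta^p$ virtual instances. Both parts of (10) follow.

Summing (10) over the cells and applying (9) gives
$$P(E)\le C\sum_QW_Q+C\varepsilon V\frac{\log n}{n},$$
which is (8). □

For two labels with entropy $H(d_x)$, we have $g(x)^2/2\le\ln2-H(d_x)\le g(x)^2$. The weight $1/g$ thus increases with entropy, as Wang and Geng proposed, but it diverges at a tie.

This divergence is needed. Write $t=x_p-\frac12$, and fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Take two labels, uniform $P$, and
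$$d^{y_1}=\tfrac12+\tfrac t4,\qquad h^{y_1}=\tfrac12+\tfrac14\big(t-cw^\beta\chi(t/w)\big).$$
Then $\operatorname{err}(\hat h)=cw^\beta$. With weight $g^{-a}$ for $0\le a<1$, the expected weighted loss is $O(w^{\beta+1-a})$. Letting $n\to\infty$ and then $w\to0$ shows that (8) fails for these weights. In particular, it fails for every bounded weight, including the entropy itself.

### 4.3 Optimality

In this part $\sigma=0$, $P$ is uniform, $L\ge1$ and $M\ge2^{p+2}$. Write $x=(x',x_p)$ and $t=x_p-\frac12$. For $b:[0,1]^{p-1}\to\mathbb R$, let $\varphi_b$ predict $y_1$ if $t\ge b(x')$ and $y_2$ otherwise.

Set $\delta=1/\lceil n^{1/p}\rceil$, so that $\delta^{\beta+p-1}\asymp1/N$. Let $\eta>0$ be a small constant. Call $b$ *flat* if all derivatives of order $0,\dots,\ell+1$ of $\tilde b(u')=\delta^{-\beta}b(\delta u')$ are bounded by $\eta$ in absolute value.

An exact observation distinguishes any two label distribution functions that differ at the observed instance. To hide a displacement of the boundary, we must therefore randomize the degrees around it. We write $\mathsf H^2(\mathbb P,\mathbb Q)=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$ for the squared Hellinger distance.

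**Lemma 3.** *For every flat $b$ there is a prior on label distribution functions that satisfy (A2) and (A3), have Bayes classifier $\varphi_b$, and have $g(x)\ge|t-b(x')|/4$. The resulting laws $\mathbb P_b$ of the training set satisfy*
$$\mathsf H^2(\mathbb P_{b_0},\mathbb P_{b_1})\le C_1N\int|b_0-b_1|$$
*for all flat $b_0,b_1$, where $C_1=C_1(p,\beta)$.*

The proof is in Appendix A. For comparison, the squared Hellinger distance between samples of $N$ top labels is at most $2N\int|b_0-b_1|$.

**Theorem 3.** *Let $\psi_1,\dots,\psi_I\ge0$ have disjoint supports, with $\int\psi_i\le1/(4C_1N)$. Suppose that for every $\omega\in\{0,1\}^I$ the function $b_\omega=\sum_i\omega_i\psi_i$ is flat and $\varphi_{b_\omega}\in\mathcal C$. Then every learner satisfies*
$$\sup_d\mathbb E\operatorname{err}(\hat h)\ge\frac14\sum_i\int\psi_i,\qquad \sup_d\mathbb E\operatorname{exc}(\hat h)\ge\frac1{144}\sum_i\int\psi_i^2.$$
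*The suprema are over $d$ satisfying (A2) and (A3) with $h^*\in\mathcal C$.*

*Proof.* We use Assouad's argument; see [Tsybakov, 2009]. Draw $\omega$ uniformly, and draw $d$ from the prior for $b_\omega$. By Lemma 3, changing one bit of $\omega$ changes the law of the training set by at most $\frac12$ in total variation.

At a point with $0<t<\psi_i(x')$, changing $\omega_i$ changes the Bayes label. Every learner therefore errs there with probability at least $\frac14$. Integration gives the first bound. On the middle third of this interval of $t$, an error costs at least $g\ge\psi_i/12$. This gives the second bound. □

## 5 Examples

Let $R_n(\mathcal C)$ be the minimax expected 0/1 loss from $n$ exact label distributions, under (A1)–(A3) and $h^*\in\mathcal C$. We keep $L\ge1$ and $M\ge2^{p+2}$.

**Theorem 4.**

*(a) Let $\mathcal C$ consist of the classifiers that predict the first maximizer of $m$ affine scores. Then*
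$$c/N\le R_n(\mathcal C)\le Cm/N.$$

*(b) Let $\mathcal C=\{\varphi_b:\|b\|_\gamma\le1\}$ with $\gamma\ge\beta$. With constants that also depend on $\gamma$,*
$$R_n(\mathcal C)\asymp N^{-\gamma/(\gamma+p-1)}.$$

*(c) Let $m=2$ and $V\ge1$. The supremum of $R_n(\mathcal C)$ over classes of VC dimension at most $V$ has order $\min\{V/N,n^{-\beta/p}\}$. For the excess error probability, the corresponding order is $n^{-\beta/p}\min\{V/N,n^{-\beta/p}\}$.*

*Proof.* The upper bounds use Theorem 1 and the lower bounds use Theorem 3.

(a) Let $\mathcal A$ be the hard-margin multiclass SVM [Crammer and Singer, 2001]. It minimizes $\sum_y|w_y|^2$ subject to $(w_y-w_{y'})\cdot(x,1)\ge1$ for each labeled example $(x,y)$ and each $y'\ne y$. The problem is almost surely feasible, since unused duplicate scores can be lowered and all other ties form a null set. Its solution is unique.

By the optimality conditions and Carathéodory's theorem for cones, at most $m(p+1)$ examples determine the solution. The standard leave-one-out argument then bounds the expected error from $k$ examples by $m(p+1)/(k+1)$, and (2) applies.

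For the lower bound, take $I=1$ and $\psi_1\equiv c/N$. This function is flat for small $c$, because $1/N\le C\delta^\beta$.

(b) Let $\mathcal A$ return any consistent $\varphi_b\in\mathcal C$. The Hölder ball has a sup-norm $\tau$-net of cardinality $e^S$ with $S\le C\tau^{-(p-1)/\gamma}$ [Kolmogorov and Tikhomirov, 1961]. Let $\varphi$ be the target, and let $b_0$ be a net point within $\tau$ of $b$. Outside the band $|t-b_0|\le\tau$, the error set of $\varphi_b$ equals
$$F_{b_0}=\{\varphi_{b_0}\ne\varphi\}\cap\{|t-b_0|>\tau\}.$$
By consistency, this set contains no sample point. The probability that some $F_{b_0}$ with $\int_{F_{b_0}}\mu>s$ contains no sample point is at most $e^{S-s}$. Hence $T_N(\mathcal A)\le2\tau+(S+1)/N$. Choose $\tau=N^{-\gamma/(\gamma+p-1)}$.

For the lower bound, put $w=1/\lceil N^{1/(\gamma+p-1)}\rceil$. Place a rescaled copy of a fixed smooth bump, of height $cw^\gamma$, in each cube of a grid of side $w$ on $[0,1]^{p-1}$. Since $\gamma\ge\beta$, we have $\delta\le Cw$ and $w^\gamma\le C\delta^\beta$. For small $c$, every sum of bumps is therefore flat and lies in the Hölder ball, and each bump has integral at most $1/(4C_1N)$. The integrals add up to order $w^\gamma$.

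(c) The one-inclusion learner has expected error at most $V/(k+1)$ from $k$ examples [Haussler *et al.*, 1994], so (2) applies. For the lower bounds, use $I=\min\{V,\delta^{1-p}\}$ disjoint bumps of width $\delta$ and height $c\delta^\beta$. The class $\{\varphi_{b_\omega}\}$ has VC dimension $I$. □

Table 1 compares these rates with the classical rates for top labels. Without any restriction on the Bayes classifier, the minimax rate is $n^{-\beta/p}$, by Theorem 1 and part (b). The last two rows improve polynomially on both that rate and the top-label rate.

| Decision boundary | Top labels | Label distributions |
|---|---|---|
| $\beta$-smooth | $n^{-\frac{\beta}{\beta+p-1}}$ | $n^{-\frac\beta p}$ |
| $\gamma$-smooth, $\gamma>\beta$ | $n^{-\frac{\gamma}{\gamma+p-1}}$ | $n^{-\frac{\beta+p-1}{p}\cdot\frac{\gamma}{\gamma+p-1}}$ |
| Linear | $n^{-1}$ | $n^{-\frac{\beta+p-1}p}$ |

Table 1: Minimax 0/1 loss from $n$ examples, for fixed $m$ and $p$.

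Assumption (A3) cannot be replaced by the usual global margin condition $\operatorname{vol}\{g\le s\}\le Cs$ of [Audibert and Tsybakov, 2007]. Take $\beta=2$, let $r$ be the distance to the center of $\mathcal X$, and consider the two binary problems
$$d^{y_1}=\tfrac12+c\big(r^2\pm w^2\chi(r/(2w))\big).$$
Both satisfy (A2) and have $g\ge c|r^2-w^2|$, so the global condition holds uniformly in $w$. They agree for $r\ge2w$, while their Bayes labels differ for $r<w$. For $w=cn^{-1/p}$, the sample misses the ball of radius $2w$ with constant probability. Every learner then has risk at least $c/n$, even for this class of two classifiers.

## 6 Conclusions

Label distributions and a model of the decision boundary together give polynomially faster rates than either gives alone. Under smoothness and nondegenerate ties, $n$ label distributions can replace $n^{1+(\beta-1)/p}$ top labels for every class. The exponent is sharp already for linear classifiers. Up to logarithms, the same gain appears in a bound for the absolute loss weighted by the reciprocal gap.

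The results concern accurate degrees in fixed dimension, and the constants may grow quickly with $p$. We have not determined the rates when the degrees carry substantial annotation noise, and we make no empirical claim.

## A Proof for Lemma 3

Constants in this appendix depend only on $p$ and $\beta$.

**The prior.** Use the coordinates $u=(x',t)/\delta$, and the centers $o_j=(j,0)$ for $j\in\{0,\dots,1/\delta\}^{p-1}$. Fix a smooth function $\phi$ that equals one on $[-1,1]^p$ and is supported in $(-2,2)^p$. For a bounded array $\xi$ define
$$G_\xi(u)=\sum_j\phi(u-o_j)\sum_{\alpha\in\mathbb N_0^p}\xi_{j,\alpha}\Big(\frac{u-o_j}4\Big)^\alpha,$$
$$f_{b,\xi}(x)=\big(t-b(x')\chi(u_p)\big)\exp\big(\eta\delta^{\beta-1}G_\xi(u)\big).$$
Set $d^{y_1}=\frac12+f_{b,\xi}/4$ and $d^{y_2}=\frac12-f_{b,\xi}/4$, with all other degrees zero. Under the prior, the $\xi_{j,\alpha}$ are independent with density $\cos^2(\pi s/2)$ on $[-1,1]$.

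The power series are evaluated only in $[-\frac12,\frac12]^p$, and the cutoffs have bounded overlap. So under the prior, the derivatives of $G_\xi$ of order at most $\ell+1$ are bounded by a constant. Also, $G_\xi=0$ for $|u_p|\ge2$. We have $f_{b,\xi}-t=\delta^\beta F(u)$, where
$$F=u_p\,\delta^{1-\beta}\big(e^{\eta\delta^{\beta-1}G_\xi}-1\big)-\tilde b(u')\chi(u_p)\,e^{\eta\delta^{\beta-1}G_\xi}.$$
All derivatives of $F$ of order at most $\ell+1$ are bounded by $C\eta$. Rescaling gives $\|f_{b,\xi}-t\|_\beta\le C\eta$.

Fix $\eta\le\frac16$ so small that $C\eta\le\frac12$. Then $|f_{b,\xi}|\le1$, (A2) holds, and $\partial_tf_{b,\xi}\ge\frac12$. Since $|b|\le\delta/6$, the function $f_{b,\xi}$ vanishes at $t=b(x')$. Hence $\varphi_b$ is a Bayes classifier and
$$g=|f_{b,\xi}|/2\ge|t-b|/4.$$
This implies (A3) with $M=2^{p+2}$.

**Matching the observations.** Condition on the instances, which are almost surely distinct. Let $t_i$ and $U_i$ be the $t$- and $u$-coordinates of $X_i$. Put
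$$\Delta_i=|b_0-b_1|(X_i'),\qquad r_i=|t_i-b_0(X_i')|,\qquad A_i=\frac{4\Delta_i}{\eta\delta^{\beta-1}r_i}.$$
Assume for now that $A_i\le1$ for all $i$.

We have $|t-b_0\chi(u_p)|\ge|t-b_0|/2$ everywhere. Indeed, $\chi(u_p)=1$ when $|t|\le\delta/2$, and $|b_0|\le|t|/3$ otherwise. Therefore
$$\frac{f_{b_1,\xi}(X_i)}{f_{b_0,\xi}(X_i)}=1+\zeta_i,\qquad|\zeta_i|\le\frac{2\Delta_i}{r_i}\le\frac12,$$
where $\zeta_i$ does not depend on $\xi$. Let $v_i=\ln(1+\zeta_i)/(\eta\delta^{\beta-1})$. Then $|v_i|\le A_i$, and $v_i=0$ unless $|t_i|<\delta$.

We now construct a finitely supported array $\theta$, independent of $\xi$, with $G_\theta(U_i)=v_i$ for all $i$. It will satisfy
$$f_{b_1,\xi}(X_i)=f_{b_0,\xi+\theta}(X_i)\qquad\text{for all }i\text{ and }\xi. \tag{11}$$

Write $k\sim i$ if $k\ne i$ and $|U_k-U_i|\le3\sqrt p$. Let $n_i$ be the number of such $k$, and set
$$\Gamma_i=\prod_{k\sim i}\frac{16\sqrt p}{|U_i-U_k|}\ge1.$$
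Assign each $i$ with $|t_i|<\delta$ to a center $o_{j(i)}$ with $\|U_i-o_{j(i)}\|_\infty\le1$. The function
$$\phi(u-o_{j(i)})\prod_{k\sim i}\frac{\langle u-U_k,\,U_i-U_k\rangle}{|U_i-U_k|^2}$$
equals one at $U_i$ and zero at every other instance. It has the form $G_{\theta^{(i)}}$, where $\theta^{(i)}$ is finitely supported in block $j(i)$.

In the variable $(u-o_{j(i)})/4$, the coefficients of each factor have $\ell_1$ norm at most $8\sqrt p/|U_i-U_k|$. This norm is submultiplicative, so $\|\theta^{(i)}\|_1\le2^{-n_i}\Gamma_i$.

Take $\theta=\sum_iv_i\theta^{(i)}$. At most $n_i+1\le4^{n_i}$ indices are assigned to the center of $i$. By Cauchy–Schwarz, block $j$ of $\theta$ satisfies
$$\|\theta_j\|_2^2\le\sum_{i:\,j(i)=j}A_i^2\Gamma_i^2. \tag{12}$$

**The Hellinger distance.** The square root of the density of each $\xi_{j,\alpha}$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4<3$. A shift by $s$ thus costs at most $3s^2$ in squared Hellinger distance. This distance is at most 2, is subadditive over products, and does not increase under measurable maps. By (11) and (12), the squared distance between the conditional laws of the observations is at most
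$$\sum_j\min\{2,3\|\theta_j\|_2^2\}\le3\sum_{i=1}^n\min\{1,A_i^2\Gamma_i^2\}. \tag{13}$$
If some $A_i$ exceeds 1, the right side of (13) is at least 3, so it remains a valid bound.

The instances have the same law under $\mathbb P_{b_0}$ and $\mathbb P_{b_1}$. It therefore remains to average the right side of (13). Since $p>3/2$ and $n\delta^p\le1$,
$$\mathbb E\big[\Gamma_i^{3/2}\mid X_i\big]\le\bigg(1+\delta^p\int_{|u|\le3\sqrt p}\Big(\frac{16\sqrt p}{|u|}\Big)^{3/2}du\bigg)^{n-1}\le C.$$
Using $\min\{1,s^2\}\le s^{3/2}$ for $s\ge0$, we get
$$\mathbb E\big[\min\{1,A_i^2\Gamma_i^2\}\mid X_i\big]\le C\min\{1,A_i^{3/2}\}.$$
Finally, $\int_{\mathbb R}\min\{1,|a/s|^{3/2}\}\,ds=6a$ for $a\ge0$. Integrating first over $t_i$ and then over $X_i'$ gives
$$\mathsf H^2(\mathbb P_{b_0},\mathbb P_{b_1})\le Cn\delta^{1-\beta}\int|b_0-b_1|\le C_1N\int|b_0-b_1|. \qquad\square$$

## References

[Audibert and Tsybakov, 2007] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2), 2007.

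[Bachoc *et al.*, 2021] F. Bachoc, T. Cesari, and S. Gerchinovitz. The sample complexity of level set approximation. In *AISTATS*, 2021.

[Bauer *et al.*, 2017] B. Bauer, L. Devroye, M. Kohler, A. Krzyżak, and H. Walk. Nonparametric estimation of a function from noiseless observations at random points. *Journal of Multivariate Analysis*, 160, 2017.

[Boucheron *et al.*, 2005] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

[Crammer and Singer, 2001] K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research*, 2, 2001.

[Geng, 2016] X. Geng. Label distribution learning. *IEEE Transactions on Knowledge and Data Engineering*, 28(7), 2016.

[Ghosh *et al.*, 2026] A. Ghosh, B. Yu, M. Warmuth, and P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967, 2026.

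[Haussler *et al.*, 1994] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.

[Heo *et al.*, 2019] B. Heo, M. Lee, S. Yun, and J. Y. Choi. Knowledge distillation with adversarial samples supporting decision boundary. In *AAAI*, 2019.

[Ji and Zhu, 2020] G. Ji and Z. Zhu. Knowledge distillation in wide neural networks: risk bound, data efficiency and imperfect teacher. In *NeurIPS*, 2020.

[Kolmogorov and Tikhomirov, 1961] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in functional spaces. *AMS Translations, Series 2*, 17, 1961.

[Korostelev and Tsybakov, 1993] A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

[Krieg *et al.*, 2022] D. Krieg, E. Novak, and M. Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. *Mathematics of Computation*, 91, 2022.

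[Lopez-Paz *et al.*, 2016] D. Lopez-Paz, L. Bottou, B. Schölkopf, and V. Vapnik. Unifying distillation and privileged information. In *ICLR*, 2016.

[Menon *et al.*, 2021] A. K. Menon, A. S. Rawat, S. Reddi, S. Kim, and S. Kumar. A statistical perspective on distillation. In *ICML*, 2021.

[Phuong and Lampert, 2019] M. Phuong and C. H. Lampert. Towards understanding knowledge distillation. In *ICML*, 2019.

[Tsybakov, 2009] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Wang and Geng, 2019a] J. Wang and X. Geng. Classification with label distribution learning. In *IJCAI*, pages 3712–3718, 2019.

[Wang and Geng, 2019b] J. Wang and X. Geng. Theoretical analysis of label distribution learning. In *AAAI*, 2019.

[Wang and Geng, 2021a] J. Wang and X. Geng. Label distribution learning machine. In *ICML*, 2021.

[Wang and Geng, 2021b] J. Wang and X. Geng. Learn the highest label and rest label description degrees. In *IJCAI*, 2021.

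[Xie *et al.*, 2026] A. Xie, L. Schmidt, and J. Duchi. Two mathematical models of knowledge distillation. arXiv:2611.17230, 2026.
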